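\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,graphicx,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\Hel}{D_{\mathrm{H}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\Pimix}{\Pi_{\mathrm{mix}}}
\newcommand{\Alg}{\mathtt{Alg}_{\mathtt{off}}}
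\let\hat\widehat
\let\tilde\widetilde

\title{Offline Oracle Efficiency for General Decision Making:\\ The Optimal Number of Estimation Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret minimization has been reduced to a few calls of an offline estimator in contextual bandits and in certain Markov decision processes (MDPs), each time through structure particular to the problem. \citet{hu2026double} ask whether this is possible for general sequential decision making, and how much weaker offline oracles are than online ones. We determine the worst-case oracle complexity. For every model class $\cM$ on which $\sqrt T$ regret is attainable at all, we attain it with $O(\log|\cM|+\log\log T)$ calls to a black-box offline density estimator, made at times fixed in advance. More precisely, for classes with a constant decision-estimation coefficient, regret $R\sqrt T$ takes
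\[
\Theta\Big(\frac{\log|\cM|}{\log R}+\log\frac{\log T}{\log R}\Big)
\]
batches of data in the worst case, for $\mathrm{poly}(\log|\cM|,\log T)\le R\le T^{1/4}$. The upper bound uses one oracle call per batch, and the lower bound holds even for learners that see the raw data. We also show that, at equal estimation error, an offline oracle costs a factor $\tilde\Theta(\sqrt{\log|\cM|})$ in worst-case regret over an online one, however often it is called. The algorithm extends to contextual problems, where the number of calls depends only on the class of models for a single context. It combines a noise-tolerant prefix code on the version space with speculative exploration of the resulting tree.
\end{abstract}

\section{Introduction}
A standard way to design a reinforcement learning (RL) algorithm is to hand the statistical work to an estimation oracle. For \emph{online} oracles, which must predict well along an adaptively chosen sequence, there is a general theory. The Estimation-to-Decisions (E2D) algorithm of \citet{foster2021statistical} applies to any model class, and its regret is controlled by the decision-estimation coefficient (DEC), a quantity that also yields lower bounds. It updates its estimate after every round.

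The estimators in common use are \emph{offline}. They fit a model to an i.i.d.\ sample, and each fit is expensive. One would therefore like to collect data in a few batches and fit once per batch. This is possible for contextual bandits \citep{simchi2022bypassing,qin2026taming} and for tabular contextual MDPs \citep{qian2024offline}. \citet{hu2026double} reduced the planning cost in the tabular case and extended the approach to linear MDPs, with regret $\tilde O(T^{3/4})$.

These algorithms all deploy a design that \emph{covers} the competing policies, so that an estimate accurate on the collected data is also accurate on those policies. A general learnable problem has no such design. The informative experiment may be one among exponentially many, and only the outcome of an earlier experiment may point to it. \citet{foster2024online} handle general problems with an offline oracle, but they call it in each of the $T$ rounds. This leaves the two questions with which \citet{hu2026double} close their paper.

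1: \emph{Can every learnable decision-making problem be solved with few calls to an offline oracle, and how many calls are needed?}

2: \emph{How large is the gap between what offline and online oracles make possible?}

\paragraph{Our Contributions.} Consider a class of at most $2^L$ models whose DEC at scale $\gamma$ is below $C/\gamma$, and an offline oracle with squared Hellinger error $\beta/n$ on $n$ samples. For any $B\in[4,T]$, our algorithm makes
\[
K=O\Big(\frac{L}{\log B}+\log\frac{2\log T}{\log B}\Big)\ \text{ oracle calls and has regret }\ \tilde O\big(B\sqrt{C\beta KT}\big)
\]
(Theorem~\ref{thm:main}). The DEC condition is necessary up to a logarithm: it holds whenever any learner, however adaptive, has square-root regret (Lemma~\ref{lem:necessary}). The theorem therefore applies to every such family of bandits, MDPs or partially observed processes, with no coverage or rank condition. It also holds with i.i.d.\ contexts, at the cost of a further factor $\sqrt K$ in the regret. There $L$ refers to the models for one context, and the class of maps from contexts to models is accessed only through the $K$ oracle calls.

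Both terms in $K$ are necessary (Theorem~\ref{thm:lower_calls}). This determines the worst-case batch complexity of interactive decision making up to a constant factor (Corollary~\ref{cor:tight}). In particular, the $\log\log T$ call counts of earlier work do not extend to general problems, but the extra cost is only additive.

For the second question, an online oracle with total error $\beta$ gives regret $O(\sqrt{\beta T})$ when $C$ is constant. We show that a black-box offline oracle can force regret $\Omega(\sqrt{\beta LT})$, even if it is called in every round (Theorem~\ref{thm:lower_gap}). With $B=4$ our algorithm matches this bound up to logarithms. In the worst case, calls beyond the first $O(L+\log\log T)$ thus improve the regret by logarithmic factors at most.

Our results concern estimation calls and adaptivity. The planning step solves DEC problems and enumerates the models for one context, and we do not claim that it runs in time polynomial in $L$.

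\paragraph{Paper Structure.} Section~\ref{sec:setup} defines the model and the oracle. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:theory} states its guarantees with proof sketches. Section~\ref{sec:lower} gives the hard instances and the lower bounds. Complete proofs are in the Appendix.

\section{Related Works}
\paragraph{Oracle-based decision making} The closest general result is due to \citet{foster2024online}. By version space averaging, they turn an offline oracle with error $\beta$ into an online estimator with error $O(\beta L)$, which can then drive E2D. Their oracle is called in every round, on adaptively collected data. We obtain the same regret, up to logarithms, from $O(L+\log\log T)$ calls on i.i.d.\ batches. They also show that the factor $L$ is unavoidable for estimation, and Theorem~\ref{thm:lower_gap} is a counterpart for regret. \citet{qin2026taming} obtain $O(\log\log T)$ calls for contextual bandits under a coverage-based coefficient, the DOEC, which dominates the DEC up to lower-order terms. \citet{balagopalan2026partial} carry that approach to finite partial monitoring. Table~\ref{tab:comparison} compares the guarantees. On the classes they cover, the specialized algorithms can need fewer calls than ours.

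\begin{table}[h]
\centering
\caption{Regret and estimation calls. The rows for general classes refer to a single context.}\label{tab:comparison}
\vspace{0.3em}
\resizebox{\linewidth}{!}{%
\begin{tabular}{llll}
\toprule
Paper & Regret & Estimation calls & Model type\\
\midrule
\citet{foster2021statistical} & $O(\sqrt{C\beta T})$ & $T$, online & general\\
\citet{foster2024online} & $\tilde O(\sqrt{C\beta LT})$ & $T$, offline & general\\
\citet{qin2026taming} & $\tilde O(\sqrt T)$ & $O(\log\log T)$, offline & contextual bandits with small DOEC\\
\citet{hu2026double} & $\tilde O(\sqrt T)$ & $O(H\log\log T)$, offline & tabular MDPs with horizon $H$\\
\citet{hu2026double} & $\tilde O(T^{3/4})$ & $O(H\log\log T)$, offline & linear MDPs with horizon $H$\\
\textbf{This work} & $\tilde O(\sqrt{C\beta LT})$ & $O(L+\log\log T)$, offline & general\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Learning with limited adaptivity} Multi-armed bandits need $\Theta(\log\log T)$ batches \citep{perchet2016batched,gao2019batched}, and the $\log\log T$ part of our lower bound is the argument of \citet{gao2019batched}. For tabular MDPs, $O(H+\log\log T)$ batches suffice \citep{zhang2022multibatch}. \citet{xiong2023adaptivity} obtain $O(dH\log T)$ policy switches under an eluder condition with parameter $d$. For noiseless covering problems with $s$ scenarios, \citet{ghuge2021power} show that $r$ rounds cost a factor of about $s^{1/r}$. The term $L/\log B$ is an analogue of their tradeoff, in a setting with noise and with exploration costs that depend on the unknown model.

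\paragraph{Techniques} We build on version space halving \citep{littlestone1988learning} and on inverse gap weighting \citep{abe1999associative,foster2020beyond}, with an epoch-wise induction in the style of \citet{simchi2022bypassing}. We also use the robustness of medians in metric spaces \citep{minsker2015geometric,hsu2016loss} and the distance ratio metric of geometric function theory \citep{vuorinen1985conformal}. Our codebooks grow doubly exponentially, as the nets in generic chaining do \citep{talagrand2005generic}. Lemma~\ref{lem:necessary} is a variant of known DEC lower bounds \citep{foster2021statistical,foster2023tight}, and we prove it in the form we need.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log T$ and $\log L$. The Hellinger distance is given by $\Hel^2(\PP,\QQ)=\int(\sqrt{d\PP}-\sqrt{d\QQ})^2$. It is at least the total variation distance, and $\Hel^2\le\KL$. All maps are assumed measurable, and ties are broken by fixed rules.

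\section{Model Setup}\label{sec:setup}
Let $\Pi$ be an arbitrary set of policies. A \emph{model} $M$ assigns to each $\pi\in\Pi$ a distribution $M(\pi)$ over outcomes $(r,o)$, where $r\in[0,1]$ is a reward and $o$ is an observation. In episodic RL, $o$ is the trajectory and $r$ is its total reward. Let $\Pimix$ be the set of finitely supported distributions on $\Pi$. For $p\in\Pimix$, write $V_M(p)$ for the mean reward when $\pi\sim p$, and set
\[
V_M^*=\sup_{\pi}V_M(\pi),\qquad \reg_M(p)=V_M^*-V_M(p),\qquad
D_p^2(M,M')=\EE_{\pi\sim p}\big[\Hel^2(M(\pi),M'(\pi))\big].
\]
Then $D_p$ is a pseudometric, and $|V_M(p)-V_{M'}(p)|\le D_p(M,M')$.

The interaction lasts for a known number $T\ge4$ of rounds. Round $t$ proceeds as follows.
\begin{itemize}
\item The learner uses the history to choose a map $q_t$ from contexts to $\Pimix$.
\item A context $x_t$ is drawn independently from an unknown distribution $\cD$ and is revealed.
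\item The learner plays $\pi_t\sim q_t(x_t)$ and receives $(r_t,o_t)\sim M_*^{x_t}(\pi_t)$.
\end{itemize}
The regret is $\Reg(T)=\sum_{t=1}^T\EE_{x\sim\cD}[\reg_{M_*^x}(q_t(x))]$. With a single context we drop $x$. That case is decision making with structured observations \citep{foster2021statistical}, which includes the episodic protocol of \citet{hu2026double}.

\begin{assumption}\label{ass:real}
For each context $x$, the learner knows a class $\cM_x\ni M_*^x$ with $|\cM_x|\le2^L$, where $L\ge2$ is an integer.
\end{assumption}
Infinite classes are handled by covering in Subsection~\ref{subsec:regret}. The dependence of $M_*^x$ on $x$ matters only to the oracle.

\paragraph{Offline Density Estimation Oracles.}
\begin{definition}\label{def:oracle}
The oracle $\Alg$ has parameter $\beta\ge1$ at confidence $\delta'$ if the following holds for all $n$ and $q$. Given $n$ i.i.d.\ samples with $x\sim\cD$, $\pi\sim q(x)$ and $(r,o)\sim M_*^x(\pi)$, it returns a map $x\mapsto\hat M^x$ such that, with probability at least $1-\delta'$,
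\[
\EE_{x\sim\cD}\big[D^2_{q(x)}(\hat M^x,M_*^x)\big]\le\beta/n.
\]
\end{definition}
The estimate $\hat M^x$ need not lie in $\cM_x$. If the map $x\mapsto M_*^x$ belongs to a finite class $\cF$, then maximum likelihood estimation (MLE) has parameter $\beta=2\ln(|\cF|/\delta')$ by Lemma~\ref{lem:mle}.

\paragraph{Decision-Estimation Coefficient.} Following \citet{foster2021statistical}, define
\[
\dec_\gamma(\cM)=\sup_{\bar M}\ \inf_{p\in\Pimix}\ \sup_{M\in\cM}\big\{\reg_M(p)-\gamma D_p^2(M,\bar M)\big\},
\]
where $\bar M$ ranges over all models. Restricting $\bar M$ to the convex hull of $\cM$ amounts to changing $\gamma$ by a factor of at most four (Lemma~\ref{lem:minimax}).

\begin{assumption}\label{ass:dec}
The learner knows $C\ge1$ such that $\dec_\gamma(\cM_x)<C/\gamma$ for all $x$ and all $0<\gamma\le\sqrt{CT}$.
\end{assumption}
Our regret bounds are trivial when $C>T$, so we take $C\le T$. The value $C$ may depend on $T$, which accommodates slower rates. For example, $\dec_\gamma\lesssim\gamma^{-1/2}$ permits $C\asymp T^{1/3}$ and leads to regret of order $T^{2/3}$.

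\section{Speculative Estimation-to-Decisions}\label{sec:alg}
Subsection~\ref{subsec:design} gives the algorithm in terms of a family of trees, and Subsection~\ref{subsec:tree} constructs these trees.

\subsection{Algorithm Design}\label{subsec:design}
The starting point is a halving argument. Let $\bar M$ be a median of the surviving models, and play the DEC design for $\bar M$. If the true model is close to $\bar M$ on this design, then the design is nearly optimal. Otherwise an accurate estimate eliminates a constant fraction of the models. So $O(L)$ experiments suffice to find a good policy.

The difficulty is that an experiment may have constant regret per round, while an accurate estimate needs a long batch. One could try each new design on batches of increasing length before trusting it, but this multiplies the number of calls by about $\log\log T$. We instead test designs \emph{before we know that they will be needed}. The possible futures of the halving procedure form a tree. In each batch, the many distant nodes of the tree receive a few samples each, and the few nearby nodes receive many. By the time the procedure reaches a node, its regret is known well enough to set its sample size safely.

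\paragraph{Trees.} Fix a context. Let $\Gamma$ be the set of powers of two in $[1,\sqrt{CT}]$. For each $\gamma\in\Gamma$ we build a rooted tree $\cT_\gamma$. Each node $v$ has a design $p_v\in\Pimix$ and an integer depth $d(v)\in\{0,\dots,5L\}$. The root has depth zero, and depth increases strictly along edges. Each node also has a \emph{decoder}, which takes an estimated model and either selects a child or stops. The construction uses
\[
S=\lceil\log_2L\rceil,\qquad \kappa=\frac1{16(S+1)}.
\]

\paragraph{Epochs and segments.} Fix $B\in[4,T]$. Let $J$ be the least positive integer with $B^{(3/2)^J}\ge T$, and put
\[
B_j=B^{(3/2)^{J-j}},\qquad k_j=\big\lfloor\tfrac12\log_2B_j\big\rfloor\qquad(0\le j\le J).
\]
There are $J$ epochs. For epoch $i$, cut $\{0,\dots,5L\}$ into consecutive windows of $k_i$ depths, the last possibly shorter, and create one segment for each window in increasing order. Number the segments of all epochs consecutively as $m=1,\dots,K$. Segment $m$ has epoch $i(m)$ and window $I_m$. Let $\bar\beta=\beta$ if there is a single context and $\bar\beta=K\beta$ otherwise. Set
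\begin{equation}\label{eq:params}
\lambda=\frac{96C\bar\beta}{\kappa^2},\quad W=J|\Gamma|\lambda,\quad \Delta=\frac1B\sqrt{\frac{KW}T},\quad \Delta_j=\Delta B_j^2,\quad n_m=\Big\lceil\frac{W}{\Delta\,\Delta_{i(m)-1}}\Big\rceil .
\end{equation}
Segment $m$ lasts $n_m$ rounds and ends with one oracle call. These lengths depend on neither the context nor the data.

\paragraph{Tests.} Epoch $i$ has its own copy $\cT_{i,\gamma}$ of each tree, with a \emph{cursor} that starts at the root. Nodes in different copies are distinct. At the start of segment $m$, for each integer $h\ge0$ with $m+h\le K$ and $i(m+h)-h\ge1$, define
\[
Q_{m,h}=\bigcup_{\gamma\in\Gamma}\big\{v\in\cT_{i(m+h),\gamma}:\ v\text{ is the cursor or a descendant of it, and }d(v)\in I_{m+h}\big\}.
\]
A stopped cursor contributes no nodes. Thus $Q_{m,h}$ contains every node that might be needed $h$ segments later. We say that its nodes are \emph{tested at level} $j=i(m+h)-h$ in segment $m$. Such a node receives the sample mass
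\begin{equation}\label{eq:mass}
a_j(v)=\frac{\lambda}{\Delta B_j\,G_{j-1}(v)},
\end{equation}
where $G_{j-1}(v)$ is its gap estimate from the previous level. Segment $m$ deploys
\begin{equation}\label{eq:deploy}
q^{(m)}=\frac1{n_m}\Big[\sum_v a_j(v)\,p_v+\Big(n_m-\sum_va_j(v)\Big)\,p^{(i(m)-1)}\Big].
\end{equation}
The sums run over the tested nodes, each at its own level, and $p^{(i)}$ is the \emph{leader} of epoch $i$.

\paragraph{Gap estimates and leaders.} Initially $G_0\equiv\Delta_0$, and $p^{(0)}$ is arbitrary. Let $\hat M_m$ be the oracle's estimate after segment $m$. If $v$ is tested at level $j$ in that segment, record $\hat V_j(v)=V_{\hat M_m}(p_v)$. When epoch $j$ ends, let $\hat V_j^*$ be the largest value of $\hat V_j(v)$ over $v\in\bigcup_{m:\,i(m)=j}Q_{m,0}$, and let $p^{(j)}$ be the design of a maximizing node. For every node tested at level $j$, in any copy of a tree, put
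\begin{equation}\label{eq:gap}
G_j(v)=\Delta_j+\big(\hat V_j^*-\hat V_j(v)\big)_+ .
\end{equation}

With several contexts, all of this is done separately for each $x$, using $\cM_x$ and the estimates $\hat M_m^x$. The distribution $q^{(m)}(x)$ is a deterministic function of $\cM_x$ and $\hat M_1^x,\dots,\hat M_{m-1}^x$, so it can be computed when $x$ arrives. Algorithm~\ref{alg:main} summarizes the procedure.

\begin{algorithm}[h]
\caption{Speculative Estimation-to-Decisions (\texttt{SpecE2D})}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE horizon $T$, parameter $B$, classes $\cM_x$, DEC bound $C$, oracle $\Alg$ with parameter $\beta$.
\STATE Set the parameters by \eqref{eq:params} and place every cursor at its root. Halt whenever $T$ rounds have been played.
\FOR{epoch $i=1,\dots,J$}
\FOR{each segment $m$ of epoch $i$}
\STATE For $n_m$ rounds, observe $x_t$ and play $\pi_t\sim q^{(m)}(x_t)$, as defined in \eqref{eq:deploy}.
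\STATE Call $\Alg$ on these $n_m$ samples to obtain $\hat M_m$, and record the estimated values of the tested nodes.
\STATE For each $\gamma\in\Gamma$: while the cursor of $\cT_{i,\gamma}$ has not stopped and has depth in $I_m$, apply its decoder to $\hat M_m$.
\ENDFOR
\STATE Compute $\hat V_i^*$ and the leader $p^{(i)}$.
\ENDFOR
\STATE In every remaining round, play $\pi_t\sim p^{(J)}(x_t)$.
\end{algorithmic}
\end{algorithm}

\subsection{Per-Epoch Detailed Construction}\label{subsec:tree}
Speculation is affordable only if the tree branches slowly. The oracle, however, has a continuum of possible answers, and its errors may be adversarial. We therefore quantize the answer with a variable-length code. The code tolerates small errors, and a long codeword is used only when it eliminates correspondingly many models.

Each node $v$ of $\cT_\gamma$ carries a nonempty set $U_v\subseteq\cM_x$, and the root carries $\cM_x$. Fix a node and write $U=U_v$.

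\paragraph{Reference model and design.} For each $\pi$, let $\bar M_v(\pi)$ minimize $\PP\mapsto\sum_{M\in U}\Hel(M(\pi),\PP)$ over $\PP\in\{M(\pi):M\in U\}$. By Assumption~\ref{ass:dec}, we may choose $p_v\in\Pimix$ with
\begin{equation}\label{eq:design}
\reg_M(p_v)\le C/\gamma+\gamma\,w(M)^2\quad\text{for all }M\in\cM_x,\qquad\text{where } w(M):=D_{p_v}(M,\bar M_v).
\end{equation}

\paragraph{Relative distance.} A design with large regret receives few samples, so the estimate on it is coarse. By \eqref{eq:design}, the true model is then far from $\bar M_v$. This suggests measuring errors relative to $w$. For models with $w(M),w(M')>0$, define
\[
\rho(M,M')=\ln\Big(1+\frac{D_{p_v}(M,M')}{\min\{w(M),w(M')\}}\Big).
\]
This is a pseudometric (Lemma~\ref{lem:metric}). Put $U^+=\{M\in U:w(M)>0\}$. For $z\in U^+$, put $\Ball(z,r)=\{M\in U^+:\rho(M,z)\le r\}$.

\begin{definition}\label{def:tree}
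Let $r_s=4\kappa(S-s)$ for $-1\le s\le S$, so that $r_{-1}=1/4$ and $r_S=0$.

\emph{Codebooks.} For each $s\in\{0,\dots,S\}$ separately, choose a set $Z_s\subseteq U^+$ of centers greedily. Each step adds a center whose ball of radius $r_s$ contains the most uncovered elements of $U^+$. The process ends when $U^+$ is covered or $2^{2^s}$ centers have been chosen. Let $E_s=\bigcup_{z\in Z_s}\Ball(z,r_s)$, and let $E_{-1}=\emptyset$.

\emph{Children.} For each $s$ and $z\in Z_s$ such that $\Ball(z,r_{s-1})\setminus E_{s-1}$ is nonempty, there is a child $(s,z)$. It carries this set and has depth $d(v)+2^{s+1}$.

\emph{Decoder.} Given $\hat M$ with $w(\hat M)>0$, find a pair $(s,z)$ with $z\in Z_s$ and $\rho(\hat M,z)\le r_s+2\kappa$, taking $s$ as small as possible. Move to the child $(s,z)$. Stop if $w(\hat M)=0$, or if the pair or the child does not exist.
\end{definition}

The removal of $E_{s-1}$ is what makes a long codeword informative. A ball around $z$ may contain many models. If the decoder has to use the codebook $Z_s$, however, then the smaller codebook $Z_{s-1}$ missed the true model, and a greedy cover misses only a few models in any one ball.

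\section{Theoretical Guarantees}\label{sec:theory}
\subsection{Per-Epoch Theoretical Analysis}\label{subsec:epoch}
Throughout this subsection the context is fixed. The statements are deterministic and hold for any sequence of estimates. The first lemma shows that the tree is shallow, branches slowly, and tolerates relative error $\kappa$.

\begin{lemma}\label{lem:code}
Let $v$ be a node of $\cT_\gamma$.
\begin{enumerate}
\item[(a)] Every child $v'$ satisfies $|U_{v'}|\le2^{-(d(v')-d(v))/5}|U_v|$. Hence all depths are at most $5L$.
\item[(b)] For each integer $k\ge1$, the subtree rooted at $v$ has at most $2^k$ nodes of depth less than $d(v)+k$.
\item[(c)] If $M\in U_v$ and $D_{p_v}(\hat M,M)<\kappa D_{p_v}(M,\bar M_v)$, then the decoder on input $\hat M$ moves to a child whose set contains $M$.
\end{enumerate}
\end{lemma}

Every walk down the tree ends, so the hypothesis of part (c) must fail somewhere along it. At that node the true model is close to the reference, on the scale of the estimation error, and the design is good. The algorithm never needs to detect where this happens.

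\begin{lemma}\label{lem:goodnode}
Start at the root of $\cT_\gamma$ and apply the decoders, with an arbitrary input $\hat M_v$ at each node $v$, until one of them stops. For every $M\in\cM_x$, some visited node $v$ satisfies
\[
\reg_M(p_v)\le\frac C\gamma+\frac{\gamma}{\kappa^2}D_{p_v}^2(\hat M_v,M).
\]
\end{lemma}

The next lemma shows that the speculative tests are well defined and fit into their segments.

\begin{lemma}\label{lem:schedule}
Consider a set $Q_{m,h}$ and its level $j=i(m+h)-h$.
\begin{enumerate}
\item[(a)] We have $j\le i(m)$. If $j\ge2$, every node of $Q_{m,h}$ was tested at level $j-1$ in segment $m-1$.
\item[(b)] We have $|Q_{m,h}|\le|\Gamma|B_j$, and the masses in \eqref{eq:deploy} sum to at most $n_m$.
\item[(c)] The cursors of epoch $i$ stop by the end of that epoch. Every node at which a decoder is applied to $\hat M_m$ belongs to $Q_{m,0}$.
\end{enumerate}
\end{lemma}

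Finally, we show that the gap estimates track the true gaps. The bound is linear in the error level $u$ of the oracle at the given context, which the algorithm does not know. This linearity lets us average over contexts.

\begin{lemma}\label{lem:calibration}
Let $M\in\cM_x$ and $u\ge1$ satisfy $n_mD^2_{q^{(m)}}(\hat M_m,M)\le u\bar\beta$ for all $m\in[K]$. For $0\le j\le J$ and every node $v$ tested at level $j$ (every node, if $j=0$),
\begin{equation}\label{eq:calibration}
G_j(v)\le2\reg_M(p_v)+3u\Delta_j,\qquad \reg_M(p_v)\le7uG_j(v),\qquad \reg_M(p^{(j)})\le7u\Delta_j .
\end{equation}
Consequently,
\begin{equation}\label{eq:percontext}
\sum_{m=1}^Kn_m\reg_M(q^{(m)})+T\,\reg_M(p^{(J)})\le K+21uB\sqrt{KWT}.
\end{equation}
\end{lemma}

\paragraph{Proof Sketch of Lemma~\ref{lem:calibration}} We use induction on $j$. Put $y=u\Delta_j$. By \eqref{eq:mass}, a node with regret $g$ has squared estimation error at most $\kappa^2y(g+y)/(32C)$ at level $j$. For $\gamma\asymp C/y$, Lemma~\ref{lem:goodnode} then gives a node with $g\le y/4+(g+y)/4$, and so $g\le y$. This pins $\hat V_j^*$ to within $O(y)$ of the optimal value, which calibrates every gap at level $j$.

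\subsection{Regret Analysis}\label{subsec:regret}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:real} and~\ref{ass:dec} hold, let $B\in[4,T]$, and let $\Alg$ have parameter $\beta$ at confidence $\delta/K$. Algorithm~\ref{alg:main} accesses the outcomes only through at most
\[
K\le\frac{72L}{\log_2B}+1+\log_{3/2}\frac{\log T}{\log B}
\]
oracle calls, at times fixed in advance. With probability at least $1-\delta$,
\[
\Reg(T)\lesssim\log L\cdot\log T\cdot
\begin{cases}
B\sqrt{C\beta KT}&\text{for a single context,}\\
BK\sqrt{C\beta T}&\text{for i.i.d.\ contexts.}
\end{cases}
\]
\end{theorem}

\paragraph{Proof Sketch of Theorem~\ref{thm:main}} The window lengths $k_i$ decrease geometrically, so the number of segments is $O(J+L/k_J)$. For the regret, apply \eqref{eq:percontext} at each context with the smallest admissible $u$. When all oracle calls succeed, this $u$ has mean at most two under $\cD$.

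\begin{corollary}\label{cor:main}
With $B=4$, the algorithm makes $O(L+\log\log T)$ oracle calls. Its regret is $\tilde O(\sqrt{C\beta LT})$ for a single context and $\tilde O(L\sqrt{C\beta T})$ for i.i.d.\ contexts.
\end{corollary}

The DEC assumption excludes no class that is learnable at the square-root rate.

\begin{lemma}\label{lem:necessary}
Let $\cM$ be finite and let $A\ge1$. Suppose that for each $n\le T$, some learner has expected regret at most $A\sqrt n$ over $n$ rounds under every $M\in\cM$. Then $\cM$ satisfies Assumption~\ref{ass:dec} with $C=10^5A^2\ln(2T)$.
\end{lemma}

Combining this lemma with Corollary~\ref{cor:main} answers the first half of Question 1.

\begin{corollary}\label{cor:universal}
Under Assumption~\ref{ass:real}, suppose that every $\cM_x$ satisfies the hypothesis of Lemma~\ref{lem:necessary}. Then $O(L+\log\log T)$ offline oracle calls give regret $\tilde O(A\sqrt{\beta LT})$ for a single context and $\tilde O(AL\sqrt{\beta T})$ for i.i.d.\ contexts.
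\end{corollary}

Any known square-root regret bound verifies the hypothesis, whichever algorithm proves it. For instance, the corollary applies to finite classes of linear MDPs by the bound of \citet{jin2020provably}.

\paragraph{Infinite classes.} Theorem~\ref{thm:main} remains true if each $\cM_x$ is infinite but has a $T^{-1/2}$-net of size at most $2^L$ in the distance $\sup_\pi\Hel(M(\pi),M'(\pi))$. One runs the algorithm on the nets with $4\beta$ in place of $\beta$; see Appendix~\ref{app:regret}. For a parametric class with $L=O(d\log T)$, the choice $B=T^\epsilon$ gives regret of order $T^{1/2+\epsilon}$, up to logarithms and problem-dependent factors, from $O(d/\epsilon)$ calls. This number does not grow with $T$.

\section{Lower Bounds}\label{sec:lower}
The instances in this section have a single context. Call a class \emph{admissible} if it satisfies Assumption~\ref{ass:dec} with $C=2$.

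\subsection{Hard Instances}
The main instance hides a word that can only be read one letter at a time.

\begin{definition}\label{def:hint}
Let $b\ge2$ and $N\ge1$ be integers and let $0<\epsilon\le1/4$. Take $\Pi=[b]^N$. The class $\cM(b,N,\epsilon)$ has one model $M_\theta$ for each $\theta\in[b]^N$. Under $M_\theta(\pi)$, the reward is Bernoulli with mean $\frac12+\epsilon\II(\pi=\theta)$. Independently, the observation is a hint with probability $\epsilon^2$ and a blank otherwise. If $\pi\ne\theta$, the hint is $(k,\theta_k)$, where $k$ is the first position at which $\pi$ and $\theta$ differ. If $\pi=\theta$, the hint is a special symbol.
\end{definition}

\begin{lemma}\label{lem:harddec}
The class $\cM(b,N,\epsilon)$ satisfies $\dec_\gamma\le1/\gamma$ for every $\gamma>0$. So does every finite class of two-armed Bernoulli bandits in which arm $0$ has mean $1/2$.
\end{lemma}

\subsection{Oracle Complexity and the Offline--Online Gap}
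An \emph{$N$-batch learner} divides the $T$ rounds into at most $N$ consecutive batches. It chooses the length and the policies of each batch from its internal randomness and the outcomes of earlier batches. A learner that accesses outcomes only through $K$ oracle calls is a $(K+1)$-batch learner, whatever estimator it uses.

\begin{theorem}\label{thm:lower_calls}
In each of the following cases there is an admissible class of at most $2^L$ models on which every $N$-batch learner has worst-case expected regret at least the stated value:
\begin{enumerate}
\item[(a)] $\frac1{16}\min\{T,\ 2^{L/(2N)}\sqrt T\}$, if $2N\le L$;
\item[(b)] $T^{1/2+2^{-N-1}}/(20N^2)$, if $2N\le2^L$.
\end{enumerate}
\end{theorem}

Let $N^*(L,T,R)$ be the least $N$ such that every admissible class of at most $2^L$ models has an $N$-batch learner with worst-case expected regret at most $R\sqrt T$.

\begin{corollary}\label{cor:tight}
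There is an absolute constant $c$ such that, whenever $L\ge1+\log_2\log_2T$ and $(L\log_2T)^c\le R\le T^{1/4}$,
\[
N^*(L,T,R)=\Theta\Big(\frac L{\log R}+\log\frac{\log T}{\log R}\Big).
\]
Algorithm~\ref{alg:main} attains this order with at most one MLE call per batch.
\end{corollary}

We turn to Question 2. As in \citet{foster2024online}, a \emph{black-box} learner sees the oracle's answers but not the outcomes. It must succeed against every answering rule that meets the error guarantee, and such a rule may depend on the true model. An online oracle with parameter $\beta$ supplies $\hat M_t$ before round $t$, with $\sum_tD_{q_t}^2(\hat M_t,M_*)\le\beta$. On the classes of Lemma~\ref{lem:harddec}, playing the DEC design for $\hat M_t$ gives regret at most $2T/\gamma+\gamma\beta$. This equals $\sqrt{8\beta T}$ for the best $\gamma$.

\begin{theorem}\label{thm:lower_gap}
Let $\beta\ge1$, $T\ge2\beta N$ and $\epsilon=\sqrt{\beta N/(8T)}$. On the class $\cM(8,N,\epsilon)$, for which $L=3N$, there is an offline answering rule with parameter $\beta$ against which every black-box learner has worst-case expected regret at least $\sqrt{\beta NT}/7$. This holds for any number of oracle calls.
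\end{theorem}

Together with Corollary~\ref{cor:main}, this shows that the optimal worst-case regret of a black-box offline reduction over admissible classes is $\tilde\Theta(\sqrt{\beta LT})$ for $T\ge\beta L$ and $L\ge3$. An online oracle with the same parameter gives $O(\sqrt{\beta T})$.

\section{Discussion}
Few offline oracle calls suffice for every decision-making problem that is learnable at the square-root rate. In the worst case their number is the sum of two terms. One pays for locating the model and the other for refining the estimates of the gaps. Speculative testing lets the two tasks proceed at the same time.

Three questions remain open. First, our contextual bound exceeds the single-context bound by a factor $\sqrt K$, because different oracle calls may concentrate their errors on different contexts. We do not know whether this loss is necessary. Second, with MLE our single-context regret is $\tilde O(L\sqrt{CT})$, whereas fully adaptive E2D attains $O(\sqrt{CLT})$. Theorem~\ref{thm:lower_gap} shows that no black-box reduction closes this gap, but a batched learner that inspects the data might. Third, planning in Algorithm~\ref{alg:main} enumerates $\cM_x$ and solves a number of DEC problems polynomial in $T$ and $L$. It would be useful to identify classes on which the tree can be represented succinctly.

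\appendix

\section{Mathematical Tools}
The facts in this section are standard. We include their short proofs.

\begin{lemma}[MLE for a finite class]\label{lem:mle}
If a finite class $\cF$ contains the map $x\mapsto M_*^x$, then MLE over $\cF$ satisfies the bound of Definition~\ref{def:oracle} with $\beta=2\ln(|\cF|/\delta')$.
\end{lemma}
\begin{proof}
Fix a candidate whose average squared Hellinger error is $\eta>\beta/n$. The square root of its likelihood ratio to the truth has mean $(1-\eta/2)^n\le e^{-\beta/2}$. By Markov's inequality, its likelihood is at least that of the truth with probability at most $\delta'/|\cF|$. A union bound finishes the proof.
\end{proof}

\begin{lemma}[Dual form of the DEC]\label{lem:minimax}
For a finite class $\cM$, with $\mu$ ranging over distributions on $\cM$,
\[
\dec_\gamma(\cM)=\sup_{\bar M}\sup_\mu\inf_{\pi\in\Pi}\EE_{M\sim\mu}\big[\reg_M(\pi)-\gamma D_\pi^2(M,\bar M)\big].
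\]
Moreover, let $M,M'\sim\mu$ be independent and let $M_\mu$ be the mixture model. For every $\bar M$ and $\pi$,
\[
\EE D_\pi^2(M,\bar M)\ge\tfrac14\EE D_\pi^2(M,M')\ge\tfrac14\EE D_\pi^2(M,M_\mu).
\]
\end{lemma}
\begin{proof}
The payoff vectors of the elements of $\Pimix$ form a bounded convex subset of $\mathbb R^{\cM}$, so the minimax theorem gives the identity. The two inequalities follow from the triangle inequality and from the convexity of $\Hel^2$, respectively.
\end{proof}

\begin{lemma}[Distance ratio metric]\label{lem:metric}
Let $D$ be a pseudometric, let $a$ be a point, and put $w=D(\cdot,a)$. Then $\rho(y,z)=\ln(1+D(y,z)/\min\{w(y),w(z)\})$ is a pseudometric on $\{w>0\}$.
\end{lemma}
\begin{proof}
Since $w(y')\le w(y)+D(y,y')$,
\[
1+\frac{D(y,z)}{w(y)}\le\Big(1+\frac{D(y,y')}{w(y)}\Big)\Big(1+\frac{D(y',z)}{w(y)+D(y,y')}\Big)\le e^{\rho(y,y')}e^{\rho(y',z)}.
\]
The same bound holds with $y$ and $z$ exchanged, which gives the triangle inequality.
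\end{proof}

\begin{lemma}[Hellinger budget]\label{lem:budget}
Run a learner for a bounded number of rounds, allowing it to stop after choosing a policy and before seeing the outcome. Suppose that on every path, the sum of $D^2_{\pi_t}(M,\bar M)$ over the observed rounds is at most $\zeta\le1$. Then the laws of the transcript under $M$ and $\bar M$ are within $\sqrt\zeta$ in total variation.
\end{lemma}
\begin{proof}
The affinity $\int\sqrt{d\PP\,d\QQ}$ equals $1-\Hel^2(\PP,\QQ)/2$. We show by induction on the number of rounds that the affinity of the two laws is at least $1-\zeta/2$. Condition on the first policy, which has the same law under both models. If the learner stops, the affinity is one. Otherwise let $\eta=D^2_{\pi_1}(M,\bar M)$. Every continuation has budget $\zeta-\eta$, so the affinity is at least $(1-\eta/2)(1-(\zeta-\eta)/2)\ge1-\zeta/2$. The squared Hellinger distance is therefore at most $\zeta$.
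\end{proof}

\section{Proofs in Subsection~\ref{subsec:epoch}}
\begin{proof}[Proof of Lemma~\ref{lem:code}]
We use the notation of Subsection~\ref{subsec:tree} at the node $v$.

\emph{Part (a).} First consider a child $(0,z)$, which carries the set $Y=\Ball(z,1/4)$. Suppose that $|Y|\ge\frac34|U|$. Fix $\pi$. Since $z\in U$, the definition of $\bar M_v(\pi)$ and the triangle inequality give
\[
0\ge\sum_{M\in U}\big[D_\pi(M,\bar M_v)-D_\pi(M,z)\big]
\ge\sum_{M\in Y}\big[D_\pi(z,\bar M_v)-2D_\pi(M,z)\big]-|U\setminus Y|\,D_\pi(z,\bar M_v).
\]
As $|Y|-|U\setminus Y|\ge\frac23|Y|$, it follows that
\[
D_\pi(z,\bar M_v)\le\frac3{|Y|}\sum_{M\in Y}D_\pi(M,z).
\]
Take $L^2(p_v)$ norms in $\pi$. Each $M\in Y$ has $D_{p_v}(M,z)\le(e^{1/4}-1)w(z)$, so $w(z)\le3(e^{1/4}-1)w(z)$. This is impossible, because $w(z)>0$ and $3(e^{1/4}-1)<1$. Hence $|Y|<\frac34|U|\le2^{-2/5}|U|$, as required for an edge of length two.

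Now consider a child $(s,z)$ with $s\ge1$. Its set $Y=\Ball(z,r_{s-1})\setminus E_{s-1}$ is nonempty, so the greedy construction of $Z_{s-1}$ made all of its $2^{2^{s-1}}$ steps. At each step, choosing $z$ would have covered at least $|Y|$ new elements. Each step therefore covered at least that many, and
\[
|Y|\le2^{-2^{s-1}}|U|\le2^{-2^{s+1}/5}|U|.
\]
Multiplying along the path from the root gives $1\le|U_v|\le2^{L-d(v)/5}$, so $d(v)\le5L$.

\emph{Part (b).} Label the edge to the child $(s,z)$ with $s$ ones, then a zero, then the $2^s$-bit index of $z$ in $Z_s$. Since $s+1\le2^s$, the label can be padded with zeros to length $2^{s+1}$. The labels leaving a node are prefix-free. By concatenating labels, distinct nodes $v'$ in the subtree of $v$ receive distinct binary strings, of length $d(v')-d(v)$. There are fewer than $2^k$ binary strings of length less than $k$.

\emph{Part (c).} The hypothesis gives $w(M)>0$ and $w(\hat M)\ge w(M)/2$. Thus $M\in U^+$ and $\rho(\hat M,M)\le2\kappa$. Each greedy step covers a new element and $2^{2^S}\ge2^L\ge|U|$, so $E_S=U^+$. Some $z\in Z_S$ therefore has $\rho(\hat M,z)\le r_S+2\kappa$, and the decoder finds a pair.

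Let $(s,z)$ be the pair that it selects. Then $\rho(M,z)\le r_s+4\kappa=r_{s-1}$. If $M\in E_{s-1}$, then $s\ge1$ and some $z'\in Z_{s-1}$ has $\rho(\hat M,z')\le r_{s-1}+2\kappa$, contrary to the minimality of $s$. Hence $M\in\Ball(z,r_{s-1})\setminus E_{s-1}$. The child $(s,z)$ exists and its set contains $M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:goodnode}]
The walk is finite, and the set at the root contains $M$. Let $v$ be the last visited node with $M\in U_v$. At $v$, the decoder does not move to a child whose set contains $M$. By Lemma~\ref{lem:code}(c), $D_{p_v}(M,\bar M_v)\le D_{p_v}(\hat M_v,M)/\kappa$. Substituting this into \eqref{eq:design} proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
Cursors only move downward, and they move only during their own epoch. By induction on $m$, at the start of segment $m$ each cursor of epoch $i(m)$ has either stopped or has depth at least $\min I_m$.

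\emph{Part (a).} The epoch index grows by at most one from a segment to the next, so $j\le i(m)$. If $j\ge2$, then $m\ge i(m)\ge2$. The set $Q_{m-1,h+1}$ has level $j-1$, and it refers to the same trees and the same window as $Q_{m,h}$. Since cursors move downward, it contains $Q_{m,h}$. Epoch $j-1$ has ended before segment $m$, so $G_{j-1}(v)$ is available when \eqref{eq:mass} is evaluated.

\emph{Part (b).} Fix one tree of epoch $i(m+h)=j+h$, and put $k=k_{j+h}$. If $j+h=i(m)$, the cursor, unless stopped, has depth at least $\min I_m$. If $j+h>i(m)$, the cursor is at the root, and $I_{m+h}$ is among the first $h$ windows of its epoch. In both cases, every depth in $I_{m+h}$ is less than the depth of the cursor plus $(h+1)k$. Moreover,
\[
(h+1)k\le\tfrac12(h+1)(2/3)^h\log_2B_j\le\log_2B_j .
\]
By Lemma~\ref{lem:code}(b), the tree contributes at most $B_j$ nodes, so $|Q_{m,h}|\le|\Gamma|B_j$.

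There are at most $J$ values of $h$, and $G_{j-1}(v)\ge\Delta_{j-1}\ge\Delta_{i(m)-1}$. The total mass is therefore at most $J|\Gamma|\lambda/(\Delta\Delta_{i(m)-1})\le n_m$.

\emph{Part (c).} A node decoded with $\hat M_m$ has depth in $I_m$. It also lies in the subtree of the position that the cursor held at the start of segment $m$. Hence it belongs to $Q_{m,0}$. The windows of an epoch cover all possible depths, so its cursors have stopped after its last segment.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:calibration}]
Since $B_{j-1}=B_j^{3/2}$, $B_0\ge T\ge B$ and $KW\ge\lambda\ge64C$, the parameters in \eqref{eq:params} satisfy
\begin{equation}\label{eq:identities}
\Delta B_j\Delta_{j-1}=\Delta_j^2,\qquad \Delta B_j\le\Delta_j,\qquad \Delta_0\ge1,\qquad \Delta_j\ge\Delta_J=B\sqrt{KW/T}\ge8\sqrt{C/T}.
\end{equation}
We prove \eqref{eq:calibration} by induction on $j$. It holds for $j=0$, because $G_0\equiv\Delta_0\ge1$ and regrets are at most one. Assume it for $j-1$, and put $y=u\Delta_j$.

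\emph{Step 1: estimation error.} Let $v$ be tested at level $j$ in segment $m$. Write $g=\reg_M(p_v)$ and $e=D_{p_v}(\hat M_m,M)$. By \eqref{eq:deploy},
\[
a_j(v)\,e^2\le n_mD^2_{q^{(m)}}(\hat M_m,M)\le u\bar\beta .
\]
The induction hypothesis applies to $v$ by Lemma~\ref{lem:schedule}(a). Using \eqref{eq:mass} and \eqref{eq:identities},
\begin{equation}\label{eq:error}
e^2\le\frac{u\bar\beta\Delta B_j}{\lambda}\,(2g+3u\Delta_{j-1})\le\frac{\bar\beta}\lambda(2gy+3y^2)\le\frac{\kappa^2}{32C}\,y(g+y).
\end{equation}
In particular $e\le g/2+y$. Since $|\hat V_j(v)-V_M(p_v)|\le e$,
\begin{equation}\label{eq:value}
V_M^*-\tfrac32g-y\le\hat V_j(v)\le V_M^*-\tfrac12g+y .
\end{equation}

\emph{Step 2: a good node.} We claim that some node visited by a cursor of epoch $j$ has $g\le y$. If $y\ge1$, any root will do. Otherwise let $\gamma$ be the power of two in $[4C/y,8C/y)$. Then $1\le\gamma\le8C/\Delta_J\le\sqrt{CT}$, so $\gamma\in\Gamma$. By Lemma~\ref{lem:schedule}(c), the cursor of $\cT_{j,\gamma}$ walks until it stops, and each visited node is decoded with the estimate from its test at level $j$. Lemma~\ref{lem:goodnode} and \eqref{eq:error} give a visited node with
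\[
g\le\frac y4+\frac{8C}{y\kappa^2}\cdot\frac{\kappa^2}{32C}\,y(g+y)=\frac y4+\frac{g+y}4 .
\]
This implies $g\le y$.

\emph{Step 3: calibration.} The node from Step 2 takes part in the maximum that defines $\hat V_j^*$. By \eqref{eq:value},
\[
V_M^*-\tfrac52y\le\hat V_j^*\le V_M^*+y .
\]
Applying \eqref{eq:value} again, every node tested at level $j$ satisfies
\[
\tfrac12g-\tfrac72y\le\hat V_j^*-\hat V_j(v)\le\tfrac32g+2y .
\]
With \eqref{eq:gap}, the upper bound gives $G_j(v)\le2g+3y$. The lower bound gives
\[
g\le2(G_j(v)-\Delta_j)+7u\Delta_j\le7uG_j(v).
\]
For the leader, $\hat V_j^*-\hat V_j(v)=0$, so $g\le7y$. This completes the induction.

\emph{Step 4: summation.} By \eqref{eq:mass} and \eqref{eq:calibration}, a test at level $j$ costs $a_j(v)\reg_M(p_v)\le7u\lambda/(\Delta B_j)$. By Lemma~\ref{lem:schedule}(b), the tests of one segment cost at most $7uJ|\Gamma|\lambda/\Delta=7uW/\Delta$ in total. The mass placed on the leader costs at most
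\[
n_m\min\{1,7u\Delta_{i(m)-1}\}\le1+7uW/\Delta .
\]
The left side of \eqref{eq:percontext} is therefore at most
\[
K+14uKW/\Delta+7uT\Delta B^2=K+21uB\sqrt{KWT}.\qedhere
\]
\end{proof}

\section{Proofs in Subsection~\ref{subsec:regret}}\label{app:regret}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $B_i\ge4$, we have $k_i\ge\frac14(3/2)^{J-i}\log_2B$. Thus
\[
K\le J+(5L+1)\sum_{i=1}^J\frac1{k_i}\le J+\frac{72L}{\log_2B}.
\]
The definition of $J$ gives $J\le1+\log_{3/2}(\log T/\log B)$, which proves the bound on $K$.

Conditionally on the past, the samples of segment $m$ are i.i.d.\ with design $q^{(m)}$. By a union bound, with probability at least $1-\delta$, every oracle call satisfies
\[
n_m\,\EE_{x\sim\cD}\big[D^2_{q^{(m)}(x)}(\hat M_m^x,M_*^x)\big]\le\beta .
\]
If the horizon ends before all $K$ calls have been made, complete the run for the purpose of the analysis by setting the missing estimates equal to the truth. This does not change any round that was played. Define
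\[
u(x)=\max\Big\{1,\ \max_{m\in[K]}\frac{n_m}{\bar\beta}\,D^2_{q^{(m)}(x)}(\hat M_m^x,M_*^x)\Big\}.
\]
For a single context, $u=1$. In general, bounding the maximum by a sum gives $\EE_{x\sim\cD}[u(x)]\le1+K\beta/\bar\beta=2$. Apply \eqref{eq:percontext} with $M=M_*^x$ and average over $x$ to obtain
\[
\Reg(T)\le K+42B\sqrt{KWT}.
\]
Also $\Reg(T)\le T$, and $\min\{K,T\}\le\sqrt{KT}$. Hence $\Reg(T)\le43B\sqrt{KWT}$. Finally, $J\lesssim\log T$, $|\Gamma|\lesssim\log T$ and $1/\kappa\lesssim\log L$, so $W\lesssim C\bar\beta\log^2T\log^2L$. Substituting the two values of $\bar\beta$ proves the theorem.

For infinite classes, a net contained in $\cM_x$ inherits Assumption~\ref{ass:dec}. Let $M_\circ^x$ be an element of the net within $T^{-1/2}$ of $M_*^x$. A completed segment has $n_m\le T$, so
\[
n_m\,\EE_{x\sim\cD}\big[D^2_{q^{(m)}(x)}(\hat M_m^x,M_\circ^x)\big]\le2\beta+2\le4\beta .
\]
Lemma~\ref{lem:calibration} is deterministic, so the preceding argument bounds the regret measured in $M_\circ^x$. The true regret exceeds it by at most $2\sqrt T$.
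\end{proof}

Corollary~\ref{cor:main} is the case $B=4$. Corollary~\ref{cor:universal} follows from it by inserting the value of $C$ from Lemma~\ref{lem:necessary}.

\begin{proof}[Proof of Lemma~\ref{lem:necessary}]
Fix $\gamma\le\sqrt{CT}$, a model $\bar M$ and a distribution $\mu$ on $\cM$. Write $g(\pi)=\EE_\mu\reg_M(\pi)$ and $I(\pi)=\EE_\mu D_\pi^2(M,\bar M)$. By Lemma~\ref{lem:minimax}, it suffices to derive a contradiction from the assumption that
\begin{equation}\label{eq:contra}
g(\pi)-\gamma I(\pi)>\frac C{2\gamma}\qquad\text{for all }\pi .
\end{equation}

\emph{Step 1: localization.} Put $\bar g=\reg_{\bar M}$ and $X=\EE_\mu(V_M^*-V_{\bar M}^*)_+\le1$. Then
\[
g(\pi)\le X+\bar g(\pi)+\sqrt{I(\pi)}\le X+\bar g(\pi)+\frac\gamma2I(\pi)+\frac1{2\gamma}.
\]
With \eqref{eq:contra}, this gives $\frac\gamma2I(\pi)+\frac C{4\gamma}\le X+\bar g(\pi)$. Since $\inf_\pi\bar g(\pi)=0$,
\[
X\ge\frac C{4\gamma}\ge\frac14\sqrt{C/T},\qquad I(\pi)\le\frac{2(X+\bar g(\pi))}\gamma .
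\]
Let $\ell=\ln(2/X)\le\ln(2T)$ and $P(\xi)=\mu(V_M^*-V_{\bar M}^*\ge\xi)$. Since $\int_{X/2}^1P(\xi)\,d\xi\ge X/2$, some $\xi\in[X/2,1]$ satisfies
\[
\xi P(\xi)\ge\frac X{2\ell}\ge\frac C{8\gamma\ell}.
\]
Let $\mu'$ be $\mu$ conditioned on $V_M^*-V_{\bar M}^*\ge\xi$. For every $\pi$,
\begin{equation}\label{eq:localinfo}
\EE_{\mu'}D_\pi^2(M,\bar M)\le\frac{I(\pi)}{P(\xi)}\le\frac{32\ell\xi}C\,\big(\xi+\bar g(\pi)\big).
\end{equation}

\emph{Step 2: change of measure.} Let $n=\lceil16A^2/\xi^2\rceil\le17A^2/\xi^2$. Since $\xi^2\ge C/(64T)$, we have $n\le T$. Run the learner for horizon $n$. Let $\tau\le n$ be the first time at which $\sum_{t\le\tau}(\xi+\bar g(\pi_t))\ge n\xi$. This sum is at most $n\xi+2\le2n\xi$. Put $Z_M=\sum_{t\le\tau}D_{\pi_t}^2(M,\bar M)$.

When the outcomes are drawn from $\bar M$, the policies do not depend on $M$. So \eqref{eq:localinfo} gives
\[
\EE_{M\sim\mu'}\EE^{\bar M}[Z_M]\le\frac{64\ell n\xi^2}C\le\frac{1088\,\ell A^2}C\le\frac1{64}.
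\]
By Markov's inequality, $\EE_{M\sim\mu'}\PP^{\bar M}(Z_M\le1/16)\ge3/4$.

For a fixed $M$, stop the run after round $\tau$, or earlier, just before observing a round that would take the partial sum of $Z_M$ above $1/16$. The event $\{Z_M\le1/16\}$ is determined by the stopped transcript. By Lemma~\ref{lem:budget}, its probabilities under $M$ and $\bar M$ differ by at most $1/4$. Hence $\EE_{M\sim\mu'}\PP^M(Z_M\le1/16)\ge1/2$.

For $M$ in the support of $\mu'$, we have $\reg_M(\pi)\ge\xi+\bar g(\pi)-D_\pi(M,\bar M)$. On the event $\{Z_M\le1/16\}$, Cauchy--Schwarz shows that the regret is at least
\[
n\xi-\sqrt n/4\ge(4A-\tfrac14)\sqrt n>2A\sqrt n .
\]
Regret is nonnegative, so its expectation exceeds $A\sqrt n$ under some $M\in\cM$. This is the desired contradiction.
\end{proof}

\section{Proofs in Section~\ref{sec:lower}}
\begin{proof}[Proof of Lemma~\ref{lem:harddec}]
Fix $\bar M$ and a prior $\mu$. By Lemma~\ref{lem:minimax}, it suffices to find a policy whose dual objective is at most $1/\gamma$.

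For $\cM(b,N,\epsilon)$, choose $\pi$ letter by letter, taking $\pi_k$ to be a most likely value of $\theta_k$ given $\theta_{<k}=\pi_{<k}$. Let $\alpha=\mu(\theta\ne\pi)$. The event that the hint equals $(k,a)$ is disjoint from the event $\{\theta_{\le k}=\pi_{\le k}\}$ and is no more likely, so it has prior probability at most $1/2$. Two independent draws from $\mu$ therefore have different hints with probability at least $\alpha/2$. In that case their squared Hellinger distance at $\pi$ is at least $2\epsilon^2$. Lemma~\ref{lem:minimax} gives $\EE_\mu D_\pi^2(M,\bar M)\ge\alpha\epsilon^2/4$. The objective is at most $\alpha(\epsilon-\gamma\epsilon^2/4)\le1/\gamma$.

For the two-armed class, let $\xi=V_M(1)-\frac12$ and $c=V_{\bar M}(1)-\frac12$. Arm $0$ has objective at most $\EE\xi_+$, so we may assume that $\EE\xi_+>1/\gamma$. We have $\xi_-\le c_-+|\xi-c|$ and $(\xi-c)^2\ge4c_-\xi_+$. Thus arm $1$ has objective at most
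\[
\EE\big[\xi_--\gamma(\xi-c)^2\big]\le c_-\big(1-2\gamma\EE\xi_+\big)+\EE\Big[|\xi-c|-\frac\gamma2(\xi-c)^2\Big]\le\frac1{2\gamma}.\qedhere
\]
\end{proof}

The lower bounds for $\cM(b,N,\epsilon)$ use censored models. For $0\le k\le N$, let $M_\theta^{(k)}(\pi)=M_\theta(\pi)$ if $\pi_{\le k}\ne\theta_{\le k}$. Otherwise let $M_\theta^{(k)}(\pi)$ return a $\mathrm{Bernoulli}(1/2)$ reward and a blank. This model depends only on $\theta_{\le k}$. For $\epsilon\le1/4$, we have
\[
\KL\big(\mathrm{Bernoulli}(\tfrac12)\,\|\,\mathrm{Bernoulli}(\tfrac12\pm\epsilon)\big)=-\tfrac12\ln(1-4\epsilon^2)\le\tfrac83\epsilon^2,\qquad -\ln(1-\epsilon^2)\le\tfrac{16}{15}\epsilon^2 .
\]
Therefore
\begin{equation}\label{eq:censor}
D_\pi^2(M_\theta^{(k)},M_\theta)\le\KL\big(M_\theta^{(k)}(\pi)\,\|\,M_\theta(\pi)\big)\le4\epsilon^2\,\II(\pi_{\le k}=\theta_{\le k}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower_calls}]
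Both classes below are admissible by Lemma~\ref{lem:harddec}.

\emph{Part (a).} Take $\cM(b,N,\epsilon)$ with $b=\min\{T,\lfloor2^{L/N}\rfloor\}\ge4$ and $\epsilon^2=b/(32T)$. Draw $\theta$ uniformly. Let $\PP$ be the joint law of $\theta$, the learner's randomness and the transcript. Let $\QQ$ be the corresponding law when the outcomes in batch $k$ are drawn from $M_\theta^{(k)}$.

Call a round of batch $k$ a \emph{match} if the $k$-th letter of its policy equals $\theta_k$. Under $\QQ$, the length and the policies of batch $k$ are independent of $\theta_k$, so the expected number of matches is $T/b$. The chain rule and \eqref{eq:censor} give $\KL(\QQ\|\PP)\le4\epsilon^2T/b=1/8$. By Pinsker's inequality, the two laws are within $1/4$ in total variation.

Every round that plays $\theta$ is a match. The fraction of such rounds thus has mean at most $1/b\le1/4$ under $\QQ$, and at most $1/2$ under $\PP$. The expected regret is at least $\epsilon T/2=\sqrt{bT/128}$. The claim follows because $b\ge\frac12\min\{T,2^{L/N}\}$.

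\emph{Part (b).} We follow \citet{gao2019batched}. Put $T_j=T^{(1-2^{-j})/(1-2^{-N})}$ for $0\le j\le N$, and $\epsilon_j=1/(5N\sqrt{T_{j-1}})$ for $j\in[N]$. Consider the $2N$ two-armed bandits in which arm $0$ has mean $\frac12$ and arm $1$ has mean $\frac12\pm\epsilon_j$.

Let $0=t_0\le\dots\le t_N=T$ be the batch endpoints, and let $\QQ$ be the law of the run when both means are $\frac12$. Since $T_0=1$ and $T_N=T$, at least one of the events $F_j=\{t_{j-1}<T_{j-1},\ t_j\ge T_j\}$ occurs. Fix $j$ with $\QQ(F_j)\ge1/N$. Let $Y_a$ be $\II(F_j)$ times the fraction of the first $\lceil T_j\rceil$ rounds that play arm $a$. Some arm $a$ has $\EE_\QQ Y_a\ge1/(2N)$. Choose the sign of $\pm\epsilon_j$ that makes this arm suboptimal.

The variable $Y_a$ is determined by the learner's randomness and the first $\lfloor T_{j-1}\rfloor$ outcomes. By Pinsker's inequality, its mean under the chosen bandit is at least
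\[
\frac1{2N}-\sqrt{\tfrac43\epsilon_j^2T_{j-1}}\ge\frac1{4N}.
\]
The expected regret is therefore at least
\[
\frac{\epsilon_jT_j}{4N}=\frac{T^{1/(2-2^{1-N})}}{20N^2}\ge\frac{T^{1/2+2^{-N-1}}}{20N^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For the upper bound, apply Theorem~\ref{thm:main} with $B=\sqrt R$, $\delta=1/T$ and MLE, so that we may take $\beta=2\ln(2^LKT)$. The expected regret is at most $\sqrt{RT}$ times a fixed polynomial in $L\log_2T$. This is at most $R\sqrt T$ when $c$ is large enough. The number $K+1$ of batches has the stated order, since $\log T/\log R\ge4$.

For the lower bound, let $N=N^*(L,T,R)$. For large $c$ we have $R>16$ and $R\ge20\log_2^2T$. If $2N\le L$, Theorem~\ref{thm:lower_calls}(a) gives
\[
\min\{\sqrt T,2^{L/(2N)}\}\le16R<R^2\le\sqrt T .
\]
Hence $N\ge L/(4\log_2R)$, which also holds when $2N>L$.

If $N\le\log_2T$, then $2N\le2^L$, and Theorem~\ref{thm:lower_calls}(b) gives $T^{2^{-N-1}}\le20N^2R\le R^2$. Hence $3N\ge N+2\ge\log_2(\log T/\log R)$, which also holds when $N>\log_2T$. Averaging the two bounds on $N$ completes the proof.
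\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower_gap}]
The hypothesis $T\ge2\beta N$ ensures that $\epsilon\le1/4$. Draw $\theta$ uniformly, and extend the run beyond round $T$ by playing a fixed policy. Put $\sigma=2T/N=\beta/(4\epsilon^2)\ge1$. Define
\[
\omega_t(k)=\sum_{s\le t}q_s\big(\{\pi:\pi_{\le k}=\theta_{\le k}\}\big),\qquad \tau_0=0,\qquad \tau_k=\inf\{t:\omega_t(k-1)>\sigma\}\quad(k\in[N]).
\]
The times $\tau_k$ are nondecreasing. Since $\omega_t(0)=t$, we have $\tau_1>\sigma$.

If it is called after round $t$, the oracle answers $M_\theta^{(k)}$ when $\tau_k\le t<\tau_{k+1}$ with $k<N$, and it answers $M_\theta$ when $t\ge\tau_N$. In the first case, \eqref{eq:censor} gives
\[
\sum_{s\le t}D_{q_s}^2(M_\theta^{(k)},M_\theta)\le4\epsilon^2\omega_t(k)\le\beta .
\]
So every answer has total error at most $\beta$ over all past rounds. In particular, it meets Definition~\ref{def:oracle} on any batch of them.

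The time $\tau_k$ and the distributions $q_s$ for $s\le\tau_k$ are determined by $\theta_{<k}$ and the learner's randomness. They are therefore independent of $\theta_k$. Let $X_k=\omega_{\tau_k}(k)$ if $\tau_k<\infty$, and let $X_k=0$ otherwise. When $\tau_k$ is finite, $\omega_{\tau_k}(k-1)\le\sigma+1$. Hence
\[
\EE X_k\le(\sigma+1)/8\le\sigma/4 .
\]
The quantity $\omega_t(k)$ grows by at most one per round, so $\tau_{k+1}\ge\tau_k+\sigma-X_k$. Summing over $k$ gives
\[
\tau_N\ge2T-\sum_{k=1}^{N-1}X_k,\qquad \EE\sum_{k=1}^{N-1}X_k\le T/2 .
\]
By Markov's inequality, $\tau_N\ge T$ with probability at least $1/2$. This event and the first $T$ policies played on it are independent of $\theta_N$. On the event, each round thus has conditional expected regret at least $\frac78\epsilon$. The expected regret is at least
\[
\frac7{16}\epsilon T=\frac7{16}\sqrt{\beta NT/8}\ge\frac{\sqrt{\beta NT}}7.\qedhere
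\]
\end{proof}

\end{document}
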